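\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{hyperref}

\let\epsilon\varepsilon
\def\X{\mathcal X}
\def\N{\mathbb N}
\def\C{\mathcal C}
\def\E{\mathbf E}

\newtheorem{theorem}{Theorem}

\title{A short proof of the finite-time optimality\\ of Bayesian predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A finite-valued sequence is drawn from an unknown measure in an arbitrary set
$\C$, and its outcomes are to be forecast one by one under log loss. A theorem
of Ryabko says that, for any predictor, some countable mixture of measures from
$\C$ does as well on all of $\C$, up to $8\log n+O(\log\log n)$ in cumulative
loss at time $n$. A short elementary proof is given, which consists of one
greedy rule and one convexity estimate. The proof also gives more: the excess
loss can be kept below $\theta(n)+4$ for any prescribed non-negative function
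$\theta$ that tends to infinity, whatever the alphabet. This matches the known
lower bound.
\end{abstract}

\section{Introduction}
A forecaster who has settled on a model still has to turn it into a predictor.
The Bayesian way is to average the measures in the model with respect to a
prior, and it is natural to ask how much is given up by considering only
predictors of this form. \citet{Ryabko:18} proved that, with a well-chosen
prior, the price is at most logarithmic in the number of observations, for every
model. He also proved that the price need not be bounded, and asked whether the
logarithm is necessary. Here we give a much shorter proof of his upper bound,
which shows as well that the logarithm is not necessary.

\smallskip\noindent{\bf Setup.}
The observations $x_1,x_2,\dots$ take values in a finite set $\X$. Their joint
distribution $\mu$ is only known to lie in a given set $\C$, on which no
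conditions are imposed. A predictor is another measure $\rho$ on infinite
sequences, whose conditional probabilities serve as forecasts. Its loss
$L_n(\mu,\rho)$ is the Kullback--Leibler (KL) divergence between the true and
the forecast probabilities, summed over the first $n$ steps and averaged over
the data.

\smallskip\noindent{\bf Motivation.}
The original proof quantizes the likelihood ratios $\mu/\rho$, builds a covering
of $\X^n$ for each time step, each grid and each level of the grid, and then
controls the loss on several exceptional sets. For a statement with no
hypotheses one would like a more direct explanation. The size of the bound
matters too: for i.i.d.\ or Markov models the best achievable loss is itself of
order $\log n$, so an extra $8\log n$ is not negligible.

\smallskip\noindent{\bf The main result.}
Given $\C$, $\rho$ and a non-negative function $\theta(n)\to\infty$, we
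construct a countable mixture $\nu$ of measures from $\C$ with
$$
 L_n(\mu,\nu)\le L_n(\mu,\rho)+\theta(n)+4
 \qquad\text{for all $\mu\in\C$ and all $n$.}
$$
Ryabko's theorem follows on taking $\theta(n)=\log n$. The proof rests on two
facts: cumulative loss does not decrease with time, and $t\log t$ is convex. It
needs no covering, no compactness argument and no minimax theorem.

\smallskip\noindent{\bf Related work.}
Asymptotic versions of the theorem are due to \citet{Ryabko:10,Ryabko:17}. The
finite-time version of \citet{Ryabko:18} also appears in
\citep{Ryabko:19,Ryabko:20}; we are not aware of a later simplification or
improvement. From these works we keep the plan of building mixtures for finite
horizons and summing them with weights, as well as the use of a regularizing
mixture $r$. The coverings there are also chosen greedily, though by a different
rule.

For a single time step $n$, the underlying principle is classical. By the
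Pythagorean inequality of \citet{Csiszar:75}, the minimizer $\nu$ of
$L_n(\cdot,\rho)$ over a closed convex set of distributions on $\X^n$ satisfies
$L_n(\mu,\nu)\le L_n(\mu,\rho)$ for every $\mu$ in that set.
\citet[Theorem~1]{Komaki:11} uses a minimization of this kind to show that, on a
finite sample space, every predictive distribution is matched by a limit of
Bayesian ones. Our estimate~\eqref{eq:key} is a finite-step form of the
first-order condition behind these results, although neither result is used.
Growing a mixture one component at a time is also a known device; see
\citet{Li:00}, where the divergence is taken in the opposite direction. What
appears to be new is the rule~\eqref{eq:rule} and the idea of running it
backwards in time. The rule produces a finite mixture directly, so there is no
minimizer to find and then approximate. Running it backwards makes one mixture
serve all time steps up to the horizon, and this is what removes the logarithm.

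\section{Setup}
The alphabet $\X$ is finite, $\N=\{1,2,\dots\}$, and logarithms are to base~2.
All measures are defined on $\X^\infty$ with its Borel sigma-field. For a finite
measure $\tau$, write $|\tau|$ for its total mass, and $\tau(x)$ for the mass of
the set of sequences that begin with the word $x$. A {\em discrete Bayesian
predictor} over $\C$ is a measure $\sum_{k\in\N}w_k\mu_k$ with $\mu_k\in\C$,
$w_k\ge0$ and $\sum_k w_k=1$.

For probability measures $\mu$ and $\rho$, the loss is
\begin{align}
 L_n(\mu,\rho)&:=\sum_{t=1}^n\E_\mu\sum_{a\in\X}\mu(a|x_1,\dots,x_{t-1})
   \log\frac{\mu(a|x_1,\dots,x_{t-1})}{\rho(a|x_1,\dots,x_{t-1})}\notag\\
 &\phantom{:}=\sum_{x\in\X^n}\mu(x)\log\frac{\mu(x)}{\rho(x)},\label{eq:kl}
\end{align}
with the usual conventions: a term of~\eqref{eq:kl} is $0$ if $\mu(x)=0$, and
$+\infty$ if $\mu(x)>0=\rho(x)$. We also use~\eqref{eq:kl} to define
$L_n(\tau,\rho)$ when $\tau$ is any finite measure. Then
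\begin{equation}\label{eq:mono}
 |\tau|\log|\tau|\le L_1(\tau,\rho)\le L_2(\tau,\rho)\le\cdots.
\end{equation}
Indeed, for $|\tau|=1$ this holds because each time step contributes an expected
KL divergence, which is non-negative. The general case follows by scaling, since
$L_n(c\mu,\rho)=cL_n(\mu,\rho)+c\log c$ for $c>0$, while for $\tau=0$ all the
terms in~\eqref{eq:mono} vanish.

\section{Main result}

\begin{theorem}\label{th:main}
Let $\C$ be a non-empty set of probability measures on $\X^\infty$, let $\rho$
be a probability measure on $\X^\infty$, and let $\theta:\N\to[0,\infty)$ tend
to infinity. There is a discrete Bayesian predictor $\nu$ over $\C$ such that
\begin{equation}\label{eq:thm}
 L_n(\mu,\nu)\le L_n(\mu,\rho)+\theta(n)+4
 \qquad\text{for all $\mu\in\C$ and $n\in\N$.}
\end{equation}
\end{theorem}

With $\theta(n)=\log n$ the excess loss is at most $\log n+4$, which is less
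than $8\log n$ for every $n\ge2$. Thus the statement contains Theorem~1 of
\citet{Ryabko:18}, without the $O(\log\log n)$ term and without any dependence
on the alphabet.

The idea is to hand out prior weight in small equal portions, for as long as the
resulting unnormalized mixture $\tau$ satisfies $L_n(\tau,\rho)\le0$. This
constraint keeps the total weight at most~1. When no $\mu\in\C$ can receive
another portion, the mixture already predicts every $\mu$ almost as well as
$\rho$ does at time~$n$. The constraint becomes weaker when $n$ decreases, so we
can go on to time $n-1$ with the same $\tau$ and within the same budget.

\begin{proof}
{\em Step 1: a mixture for each horizon.}
Fix $N\in\N$. For each word in $\X^N$ that has positive probability under some
measure in $\C$, pick one such measure, and let $r$ be the average of these
finitely many measures. Let $\epsilon$ be the smallest positive value of $r$ on
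$\X^N$. Then
\begin{equation}\label{eq:r}
 \epsilon\mu(x)\le r(x)\qquad\text{for all $\mu\in\C$}
\end{equation}
holds for the words $x$ of length $N$ and hence, by summation, for all shorter
words.

Start with $\tau=0$, and run the following stage for $n=N,N-1,\dots,1$ in turn:
\begin{equation}\label{eq:rule}
 \text{while some $\mu\in\C$ has $L_n(\tau+\epsilon\mu,\rho)\le0$,
 replace $\tau$ by $\tau+\epsilon\mu$.}
\end{equation}
The inequality $L_n(\tau,\rho)\le0$ holds at the start and after each
replacement, and by~\eqref{eq:mono} it survives each decrease of $n$. Again
by~\eqref{eq:mono}, it forces $|\tau|\le1$, so there are at most $1/\epsilon$
replacements in all. Let $\tau_n$ be the value of $\tau$ at the end of stage
$n$, so that $\tau_N\le\dots\le\tau_1$, and put
$$
 \nu_N:=\frac{\tau_1+r}{|\tau_1|+1}.
$$
This is a finite convex combination of measures from $\C$.

\smallskip\noindent{\em Step 2: its loss.}
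We claim that
\begin{equation}\label{eq:finite}
 L_n(\mu,\nu_N)\le L_n(\mu,\rho)+\log(2e)
 \qquad\text{for all $\mu\in\C$ and $n\le N$.}
\end{equation}
We may assume that $L_n(\mu,\rho)<\infty$. Let $\sigma:=\tau_n+\epsilon\mu$.
Since stage $n$ stopped at $\tau_n$, we have
$L_n(\tau_n,\rho)\le0<L_n(\sigma,\rho)$. These two sums differ only at the words
$x\in\X^n$ with $\mu(x)>0$. For such words $\rho(x)>0$, and~\eqref{eq:r} gives
$0<\sigma(x)\le\tau_1(x)+r(x)\le2\nu_N(x)$. The function
$t\mapsto t\log(t/\rho(x))$ has the increasing derivative $\log(et/\rho(x))$,
which is therefore at most $\log(2e\nu_N(x)/\rho(x))$ between $\tau_n(x)$ and
$\sigma(x)$. This interval has length $\epsilon\mu(x)$, so
\begin{align}
 0<L_n(\sigma,\rho)-L_n(\tau_n,\rho)
 &\le\epsilon\sum_{x\in\X^n:\,\mu(x)>0}\mu(x)\log\frac{2e\,\nu_N(x)}{\rho(x)}
 \label{eq:key}\\
 &=\epsilon\bigl(L_n(\mu,\rho)-L_n(\mu,\nu_N)+\log(2e)\bigr),\notag
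\end{align}
which proves~\eqref{eq:finite}.

\smallskip\noindent{\em Step 3: summing over horizons.}
For each $j\in\N$ choose $N_j\in\N$ such that $\theta(n)\ge j$ for all $n>N_j$,
and define the discrete Bayesian predictor
$$
 \nu:=\sum_{j\in\N}2^{-j}\nu_{N_j}.
$$
Given $n$, let $j:=\lfloor\theta(n)\rfloor+1$. Then $\theta(n)<j$, so
$n\le N_j$. From $\nu\ge2^{-j}\nu_{N_j}$ and~\eqref{eq:finite} we get, for every
$\mu\in\C$,
$$
 L_n(\mu,\nu)\le L_n(\mu,\nu_{N_j})+j\le L_n(\mu,\rho)+\log(2e)+\theta(n)+1.
$$
As $\log(2e)<3$, this gives~\eqref{eq:thm}.
\end{proof}

\section{Lower bound}
The hypothesis $\theta(n)\to\infty$ cannot be weakened. The example that shows
this, and the counting argument, are those of \citet[Theorem~2]{Ryabko:18}. We
repeat them to record that the excess loss diverges along all time steps, and
not only along a subsequence.

\begin{theorem}[Ryabko]\label{th:lb}
For $\X=\{0,1\}$ there are a countable set $\C$ and a predictor $\rho$ such that
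every Bayesian predictor $\nu$ over $\C$ satisfies
$$
 \lim_{n\to\infty}\ \sup_{\mu\in\C}\bigl(L_n(\mu,\nu)-L_n(\mu,\rho)\bigr)=\infty.
$$
\end{theorem}

\begin{proof}
Let $\C$ consist of the point masses at the sequences with finitely many ones,
and let $\rho$ be the law of fair coin tosses, so that $L_n(\mu,\rho)=n$ for all
$\mu\in\C$. Under any mixture $\nu$ over $\C$ there are almost surely only
finitely many ones, and therefore $p_n:=\nu(x_n=1)\to0$. Among the $2^{n-1}$
words of length $n$ that end in~1, some word $x$ has $\nu(x)\le2^{1-n}p_n$. For
the point mass $\mu$ at $x000\dots$ we obtain
$$
 L_n(\mu,\nu)-L_n(\mu,\rho)=-\log\nu(x)-n\ge-\log p_n-1\to\infty.
$$
\end{proof}

Together, the two theorems say that a non-negative function $\theta$ can serve
in~\eqref{eq:thm} for all $\C$ and $\rho$ if and only if it tends to infinity.

\section{Conclusion and future work}
Restricting attention to discrete Bayesian predictors costs fewer than three
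bits up to any horizon fixed in advance. Without a horizon, the cost may be
unbounded, but it can be made to grow as slowly as one wishes. This closes the
gap between the upper and lower bounds of \citet{Ryabko:18}.

\smallskip\noindent{\bf Finding the prior.}
The rule~\eqref{eq:rule} is explicit, but it requires a reference predictor
$\rho$ and a search over $\C$ at each step, and the bound $1/\epsilon$ on the
number of steps is typically at least exponential in $N$. It would be useful to
know for which sets $\C$ a comparable prior can be computed efficiently.

\smallskip\noindent{\bf Further generalizations.}
The finiteness of $\X$ is used mainly to obtain~\eqref{eq:r}, so an extension to
infinite alphabets would need a substitute for that inequality. For other loss
functions, one would first need a counterpart of the scaling identity
behind~\eqref{eq:mono}.

\end{document}
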